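\documentclass[a4paper]{amsart}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[english]{babel}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\frenchspacing

\title[Minimum-time damping of linear oscillators]
{Minimum-time damping of linear oscillators: \\ closed formulas and integrals of motion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The minimum-time problem for several linear oscillators under a common bounded control has been conjectured to have no explicit solution and to be nonintegrable.
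We examine both statements.
For any controllable linear system with a scalar control, we prove that the switching surface near the origin has an equation in Liouvillian functions if and only if, after one eigenvalue is deleted, the remaining ones are all zero or are distinct integer multiples of one number.
For oscillators this means that all the frequencies are commensurable.
We then study those integrals of the maximum principle that are in involution with the energies of the adjoint system.
In an explicit open zone of the phase space, $N\geq2$ nonresonant oscillators have no additional Lipschitz integral of this kind.
For $N\geq3$ and almost all frequencies they have no continuous one there.
For $N=2$ and almost all frequencies, an additional continuous integral does exist.
\end{abstract}

\maketitle

\section*{Introduction}

The fastest damping of one linear oscillator is described by a switching curve made of semicircles \cite{pont}.
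Nothing comparable is known for several oscillators driven by one control.
Ovseevich and Fedorov \cite{OF} traced the difference to a count of integrals: for $N$ oscillators the maximum principle has $2N$ degrees of freedom, and only $N+1$ integrals of motion are evident.
They conjectured that the problem is not completely integrable, and that the optimal control cannot be given by an explicit formula (see also \cite{FO}).
This was their reason for replacing the optimal control by the generalized dry friction.

The present work gives precise forms to these two conjectures and decides them.
The question of an explicit formula makes sense for every linear system with a scalar control, and we answer it in that generality.
Theorem \ref{th:closed} lists all the systems for which the minimum time, or the switching surface, can be expressed near the origin by algebraic operations, exponentials and quadratures.
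The answer depends only on the arithmetic of the spectrum.
For oscillators, such a formula exists exactly when all the frequencies are commensurable.

As to integrability, we ask whether the $N+1$ known integrals can be supplemented by another one in involution with them.
The obstruction comes from extremals that graze the surface where the control changes sign.
In the zone where grazing occurs, a nonresonant system has no additional Lipschitz integral (Theorem \ref{th:lip}).
If $N\geq3$, then for almost all frequencies it has no continuous one either (Theorem \ref{th:cont}).
On the other hand, for almost all frequencies the missing integrals exist where there is no grazing, and for $N=2$ a continuous fourth integral exists in the grazing zone as well (Theorem \ref{th:pos}).

\section{Problem statement and background}

Consider the problem of steering the system
\begin{equation}\label{syst}
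\dot x=Ax+Bu,\qquad x\in\R^n,\quad n\geq2,\qquad u\in\R,\quad |u|\leq1,
\end{equation}
to zero in the minimum time $T(x)$.
The Kalman controllability condition is assumed throughout.
The main example, with $n=2N$, is the system of oscillators
\begin{equation}\label{osc}
\dot x_i=y_i,\qquad \dot y_i=-\omega_i^2x_i+u,\qquad i=1,\dots,N,
\end{equation}
with distinct frequencies $\omega_i>0$.
It is called nonresonant if $\la k,\omega\ra\neq0$ for all nonzero $k\in\Z^N$.
The maximum principle leads to the canonical system
\begin{equation}\label{max}
\dot x=Ax+B\sign\la B,p\ra,\qquad \dot p=-A^*p
\end{equation}
with the Hamiltonian $h=\la Ax,p\ra+|\la B,p\ra|-1$.
For oscillators, let $\xi_i,\eta_i$ be the components of $p$ dual to $x_i,y_i$.
The known integrals are $h$ and the energies
$$
I_i=\tfrac12\left(\eta_i^2+\omega_i^{-2}\xi_i^2\right),\qquad i=1,\dots,N.
$$

We recall the classical description of the synthesis near the origin \cite{pont,AF}.
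Choose $T_0\in(0,\infty]$ so that for $p\neq0$ the function $\la p,e^{-At}B\ra$ has at most $n-1$ zeros in $[0,T_0)$, counted with multiplicity.
If the spectrum of $A$ is real, one can take $T_0=\infty$, and the description is then global.
A control that takes the values $+1,-1,+1,\dots$ on successive intervals ending at $0<t_1<\dots<t_m$ steers to zero the point
\begin{equation}\label{Xm}
X_m(t_1,\dots,t_m)=\sum_{j=1}^m w_j\gamma(t_j),\qquad \gamma(t)=\int_0^te^{-As}B\,ds,
\end{equation}
where $w_j=2(-1)^j$ for $j<m$ and $w_m=(-1)^m$.
The controls with $m\leq n$ and $t_m<T_0$, together with their negatives, are exactly the optimal controls of duration less than $T_0$, and the corresponding maps $X_m$ are immersions.
Thus the image $\mathcal O$ of $X_n$ is an open set on which $T=t_n$, and the image $\Sigma$ of $X_{n-1}$ is a hypersurface.
The feedback equals $\pm1$ on $\pm\mathcal O$ and switches on $\pm\Sigma$.
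We call $\Sigma$ the \emph{switching surface}.
To find the feedback explicitly is to eliminate $t_1,\dots,t_{n-1}$ from the equation $x=X_{n-1}(t)$.

This elimination has been carried out in a number of cases.
Second-order systems and some third-order ones are treated in \cite{AF}.
Gr\"obner bases have been applied to chains of integrators \cite{WGT} and to systems with distinct rational eigenvalues \cite{PC}.
For a double integrator coupled to an oscillator, Keppler \cite{keppler} recently reduced the rest-to-rest problem to the inversion of one scalar function.
We know of no earlier result showing that the elimination is impossible for some system.
The closest work on integrability is \cite{OCCF}, where the minimum-time Kepler problem is shown not to be meromorphically integrable.
The Hamiltonian $h$ is only Lipschitz, and we use real-variable methods instead.

Several of our tools are borrowed.
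The use of differentials of fields to exclude explicit solutions of transcendental equations goes back to Rosenlicht and Ax \cite{R69,Ax,R76}, and the argument with tangent planes in Lemma \ref{lem:crit} is of Terracini's type.
The first step in the proof of Theorem \ref{th:cont} adapts ideas from the theory of cylinder transformations \cite{GH,atkinson}.
The special role of dimension three is known for the time that a linear flow on a torus spends in a convex body \cite{DF}, and it arises here from the same balance of Fourier coefficients and small denominators.

\section{Optimal control in closed form}

We write $\partial_l=\partial/\partial x_l$.

\begin{definition}\label{def:liouv}
A germ of a meromorphic function at a point of $\C^n$ is \emph{Liouvillian} if it belongs to the last field of a tower $\C(x)=K_0\subset\dots\subset K_s$ of fields of germs, where $K_i=K_{i-1}(\theta_i)$ and one of the following holds:
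\begin{enumerate}
\item $\theta_i$ is algebraic over $K_{i-1}$;
\item $\partial_l\theta_i\in K_{i-1}$ for all $l$;
\item $\partial_l\theta_i/\theta_i\in K_{i-1}$ for all $l$.
\end{enumerate}
The germ is \emph{elementary} if in cases (2) and (3) one only adjoins logarithms and exponentials of elements of $K_{i-1}$.
A hypersurface has a \emph{Liouvillian (elementary) equation} if, near at least one of its points, it lies in the zero set of a nonzero holomorphic Liouvillian (elementary) germ.
\end{definition}

Thus implicit equations are allowed, and so are the roots of polynomials of any degree.
By the spectrum of $A$ we mean the list of its $n$ eigenvalues, repeated according to multiplicity.

\begin{definition}
A list of complex numbers is \emph{tame} if either all its members are zero, or they are pairwise distinct and are integer multiples of one complex number.
\end{definition}

\begin{theorem}\label{th:closed}
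Let system \eqref{syst} be controllable.
\begin{enumerate}
\item[(a)] The minimum time $T(x)$ is Liouvillian near some point of $\mathcal O$ if and only if the spectrum of $A$ is tame.
\item[(b)] The switching surface $\Sigma$ has a Liouvillian equation if and only if some $n-1$ members of the spectrum form a tame list.
\end{enumerate}
Both statements remain true with ``elementary'' in place of ``Liouvillian''.
\end{theorem}

For example, $\Sigma$ has an elementary equation for every second-order system, and for every third-order system with a zero eigenvalue.
It has no Liouvillian equation for the spectra $(-1,-\sqrt2,-\sqrt3)$ and $(-1,-1,-1)$, nor for almost every system of order $n\geq3$.
For the spectrum $(0,0,i,-i)$ studied in \cite{keppler}, the surface $\Sigma$ has an elementary equation, but $T$ is not Liouvillian on $\mathcal O$.
The spectrum of \eqref{osc} consists of the numbers $\pm i\omega_j$, and every frequency is still represented after one of them is deleted.
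We obtain the following.

\begin{corollary}
For system \eqref{osc}, the surface $\Sigma$ has a Liouvillian equation if and only if all the ratios $\omega_i/\omega_j$ are rational.
The same condition is necessary and sufficient for $T$ to be Liouvillian near some point of $\mathcal O$.
\end{corollary}

The rest of this section is the proof of Theorem \ref{th:closed}.
We put $m=n$ in case (a) and $m=n-1$ in case (b).
In both cases the condition of the theorem says that the spectrum has a tame sublist of length $m$.

\subsection{Solvable systems}

Let $\lambda$ run over the eigenvalues of $-A$, and let $n_\lambda$ be their multiplicities, with $n_0=0$ if $A$ is invertible.
The change of sign does not affect tameness.
By controllability, after a complex affine change of coordinates formula \eqref{Xm} becomes $x_l=\sum_jw_j\gamma_l(t_j)$, where the $\gamma_l$ are the $n$ functions
\begin{equation}\label{basis}
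t^ae^{\lambda t}\quad(\lambda\neq0,\ 0\leq a<n_\lambda),\qquad t^a\quad(1\leq a\leq n_0).
\end{equation}
By the same rule, a sublist of the spectrum selects a subset of these functions.
If $n_0>0$, we denote the coordinate $\sum w_jt_j$ by $x_0$.

Sufficiency follows from the usual substitution, cf.\ \cite{WGT,PC}.
Let $x'$ be the $m$ coordinates selected by a tame sublist.
The Jacobian of $t\mapsto x'$ is not identically zero, because the functions $\gamma_l'$ are linearly independent.
If the sublist consists of zeros, then $x'$ is polynomial in $t$, so the $t_j$ are algebraic functions of $x'$.
Otherwise its members are distinct integer multiples of some $\mu\neq0$.
Then the coordinates with $\lambda\neq0$ are Laurent polynomials in the $e^{\mu t_j}$, and so is $e^{\mu x_0}$ if the sublist contains zero.
Hence the $e^{\mu t_j}$ are algebraic functions of these $m$ independent quantities.
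In both cases the $t_j$ are elementary functions of $x'$ near a generic point.
For $m=n$ this gives $T$.
For $m=n-1$ it expresses the remaining coordinate on $\Sigma$ as an elementary function of $x'$.

From now on we assume that
\begin{equation}\label{hyp}
\text{no sublist of the spectrum of length $m$ is tame.}
\end{equation}

\subsection{Differentials of fields}

For a field $\M\supset\C$, let $\Omega$ be the $\M$-space of K\"ahler differentials.
It is generated by symbols $\delta a$, $a\in\M$, subject only to additivity, the Leibniz rule, and $\delta\C=0$.
Elements of $\M$ are algebraically independent over $\C$ if and only if their differentials are linearly independent.
For a subfield $K\supset\C$, let $\Omega(K)$ be the $\M$-span of $\delta K$.
We use the following result \cite{Ax}, \cite[Proposition 4]{R76}.

\begin{lemma}[Ax, Rosenlicht]\label{lem:ax}
Let $c_1,\dots,c_s\in\C$ be linearly independent over $\Q$, and let $a_\nu,b\in\M$, $a_\nu\neq0$.
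If $\sum c_\nu\,\delta a_\nu/a_\nu+\delta b\in\Omega(K)$, then $\delta b$ and all the $\delta a_\nu$ belong to $\Omega(K)$.
\end{lemma}

A $\C$-linear combination of logarithmic differentials can always be written in the form $\sum c_\nu\,\delta a_\nu/a_\nu$ with independent $c_\nu$.
It suffices to take for the $c_\nu$ a basis of any finitely generated subgroup of $\C$ that contains the coefficients.

\subsection{Critical points of exponential polynomials}

Let $\mu=(\mu_1,\dots,\mu_r)$ be a basis of the additive group generated by the eigenvalues, so that $\lambda=\la k_\lambda,\mu\ra$ with $k_\lambda\in\Z^r$.
Consider the space $V=\C^{1+r}$ of points $\tau=(t,\ell)$, and put $q_i=e^{\ell_i}$ and $q^k=e^{\la k,\ell\ra}$.
Replacing $e^{\lambda t}$ by $q^{k_\lambda}$ in \eqref{basis}, we obtain functions $\Gamma_1,\dots,\Gamma_n$ on $V$.
Let $P$ be their span.
Let $\Lambda$ be the space of all linear functions on $V$ if $n_0>0$, and let $\Lambda=0$ otherwise.
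Put $Q=P+\Lambda$.
We identify a linear function with its differential.
``Generic'' means ``outside a countable union of proper analytic subsets''.

For a subspace $Q'\subset Q$, let $d_j(Q')$ be the dimension of the space of $\Phi\in Q'$ whose differential vanishes at $j$ given generic points.
Since $Q$ contains no nonzero constants,
\begin{equation}\label{drop}
d_{j+1}(Q')<d_j(Q')\quad\text{unless}\quad d_j(Q')=0.
\end{equation}

\begin{lemma}\label{lem:crit}
Assume \eqref{hyp}. Then $d_m(Q)=0$.
Further, let $\alpha_1,\dots,\alpha_m$ be linear functions on $V$ such that for generic $(\tau_1,\dots,\tau_m)\in V^m$ there is $\Phi\in Q$ with $d\Phi(\tau_j)=\alpha_j$ for all $j$.
Then $\alpha_1=\dots=\alpha_m\in\Lambda$.
\end{lemma}

\begin{proof}
A list that is not tame selects one of the pairs
\begin{equation}\label{pairs}
(q^k,\,q^{k'}),\qquad(q^k,\,tq^k),\qquad(q^k,\,t^2),
\end{equation}
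where $k\neq0$ and $k'$ is not proportional to $k$.
The differentials of such a pair are generically independent.
The whole spectrum is not tame, so $d_1(P)\leq n-2$.

If $n_0>0$, then $\dim Q/\Lambda=n-1$, and $d_2(Q)$ is the dimension of the kernel of the map $\Phi\mapsto d\Phi(\tau_2)-d\Phi(\tau_1)$ on $Q/\Lambda$.
This map sends each pair \eqref{pairs} to two independent covectors, so $d_2(Q)\leq n-3$.
Put $j_0=1$ if $n_0=0$, and $j_0=2$ otherwise.
By \eqref{drop}, we have $d_j(Q)\leq\max(0,n-1-j)$ for $j\geq j_0$.
A single number is tame, and so is a pair containing zero.
Hence \eqref{hyp} forces $m>j_0$, and
$$
d_m(Q)=0,\qquad d_{m-1}(Q)\leq n-m.
$$

For the second statement we may assume that $\alpha_1\neq0$.
Fix generic $\tau_2,\dots,\tau_m$ and $\Phi_0\in Q$ with $d\Phi_0(\tau_j)=\alpha_j$ for $j\geq2$.
Let $Z$ be the space of functions in $Q$ that are critical at these points.
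For generic $\tau_1$ there is a solution $\Phi\in\Phi_0+Z$.
If it can be chosen independently of $\tau_1$, then $d\Phi\equiv\alpha_1$, and the conclusion follows.
This settles the case $Z=0$.
It remains to rule out the case where $m=n-1$, $Z=\C\Psi$, and
\begin{equation}\label{kappa}
d\Theta=\kappa\,d\Psi,\qquad\Theta=\alpha_1-\Phi_0,
\end{equation}
with a nonconstant function $\kappa$.
The components of $d\Theta$ and $d\Psi$ are rational in $(t,q)$, hence so is $\kappa$.
Differentiating \eqref{kappa}, we see that $d\Psi$ and $d\Theta$ are multiples of $d\kappa$.

Each of $\Psi,\Theta$ is the sum of a Laurent polynomial in $(t,q)$ and a linear function of $\ell$.
Suppose that one of these two linear functions is nonzero.
Apply Lemma \ref{lem:ax} to the fields $\C(\kappa)\subset\C(t,q)$.
It shows that $dq^k$ is a multiple of $d\kappa$ for some nonzero $k\in\Z^r$.
Therefore $\Psi$ lies in the space $Q_k\subset Q$ of functions of $\la k,\ell\ra$ alone.
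There are countably many spaces $Q_k$, and $\Psi$ is critical at $n-2$ generic points, so \eqref{drop} gives $\dim Q_k\geq n-1$.
But $Q_k$ is spanned by the $q^{k_\lambda}$ with $0\neq k_\lambda\in\Q k$ and, if $n_0>0$, by $\la k,\ell\ra$.
Thus $n-1$ distinct eigenvalues lie in $\Q\la k,\mu\ra$, contrary to \eqref{hyp}.

Hence both linear functions of $\ell$ vanish, and $\Psi\in P$.
Then $d_{n-2}(P)\geq1$, so $d_j(P)\geq n-1-j$ for $j\leq n-2$.
In particular $d_1(P)=n-2$, and the image $\Pi(\tau)\subset\C^n=P^*$ of $d\Gamma(\tau)$ is a plane.
Translations of $V$ act linearly on $P\cong(P+\C)/\C$ and permute these planes transitively.

Let $n\geq4$.
Since $d_2(P)\geq n-3$, any two of the planes have a common line.
Planes with this property either lie in one three-dimensional space or all contain one line.
Our planes span $\C^n$, so they all contain one line, which is unique and hence invariant under translations.
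Its annihilator $P'\subset P$ has dimension $n-1$, and any two functions in $P'$ have proportional differentials.
Modulo constants, $P'$ is invariant under $\partial/\partial\ell_i$ and $\partial/\partial t$.
The former operators separate the eigenvalues, and the latter acts as a single Jordan block for each eigenvalue.
So $P'$ is spanned by the functions selected by a sublist of length $n-1$.
By \eqref{hyp} it contains a pair \eqref{pairs}, a contradiction.

Finally, let $n=3$.
Then $m=2$, $n_0=0$, and $\alpha_1=ct$ with $c\neq0$.
By \eqref{kappa}, some function in $P$ depends on $t$, so there is a multiple eigenvalue.
Since $d\Gamma$ has rank two, $r=1$, and \eqref{hyp} leaves only the spectrum $(\lambda,\lambda,\lambda)$.
Taking $\mu=\lambda$, we have $\Psi=q(t-t_2)^2$ up to a factor, and $\Theta=ct-qg(t)$ with $\deg g\leq2$.
By \eqref{kappa}, $\Theta$ is constant on the curve $q=(t-t_2)^{-2}$.
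But it is unbounded there as $t\to\infty$.
\end{proof}

\subsection{Unsolvable systems}

Suppose that a Liouvillian germ as in Theorem \ref{th:closed} exists at a point $X_m(t^0)$.
Let $\M$ be the field of meromorphic germs at $t^0\in\C^m$.
Let $\rho$ be the $\M$-linear map from $\Omega$ to meromorphic $1$-forms given by $\rho(\delta a)=da$.
The derivation $D_j=\partial/\partial t_j$ acts on $\Omega$ by the Lie derivative
$$
\mathcal L_j(a\,\delta b)=(D_ja)\,\delta b+a\,\delta(D_jb).
$$
We call a subspace of $\Omega$ \emph{invariant} if it is preserved by all the $\mathcal L_j$.

The functions $t_j$ and $q_{ji}=e^{\mu_it_j}$ are algebraically independent, since the $\mu_i$ are independent over $\Q$.
Let $E$ be the field that they generate over $\C$.
The forms $\delta t_j$, $\delta q_{ji}/q_{ji}$ are a basis of $\Omega(E)$ and are annihilated by the Lie derivatives.
We call their $\C$-linear combinations \emph{constant forms}.
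Every invariant subspace of $\Omega(E)$ is spanned by constant forms.
Indeed, take its basis in reduced echelon form.
A Lie derivative of a basis vector lies in the subspace and has zero pivot entries, so it vanishes.

For a linear function $\alpha=at+\la\beta,\ell\ra$ on $V$, put $\alpha^{(j)}=a\,\delta t_j+\sum_i\beta_i\,\delta q_{ji}/q_{ji}$.
We call the forms $\sum_jw_j\alpha^{(j)}$ with $\alpha\in\Lambda$ \emph{diagonal}.

Let $R$ be the ring of all meromorphic germs at $X_m(t^0)$ if $m=n$, and the ring of germs without a pole along $\Sigma$ if $m=n-1$.
Composition with $X_m$ is a homomorphism $R\to\M$, which we suppress in the notation.
It is injective on any subfield of $R$.

If $n_0>0$, we adjoin the functions $e^{\mu_ix_0}$ to all the fields of the tower.
Thus $K_0$ is generated by the $x_l$ and, if $n_0>0$, by the $e^{\mu_ix_0}$.
The images of these generators lie in $E$, because $e^{\mu_ix_0}=\prod_jq_{ji}^{w_j}$.
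Up to nonzero factors, their differentials are the forms $\sum_jw_j\,d\Phi(\tau_j)$, where $\Phi$ runs over a basis of $Q$, and $dt$, $d\ell_i$ at the $j$th point are read as $\delta t_j$, $\delta q_{ji}/q_{ji}$.
The rank of a matrix over $E$ is its rank at a generic point of $V^m$.
So the first part of Lemma \ref{lem:crit} says that these differentials are linearly independent.
Hence no nonzero polynomial in the generators vanishes in $\M$, and $K_0\subset R$.
The second part of Lemma \ref{lem:crit} says that
\begin{equation}\label{diag}
\text{every constant form in $\Omega(K_0)$ is diagonal.}
\end{equation}

For $a\in R$ put
$$
\varepsilon(a)=\delta a-\sum_l(\partial_la)\,\delta x_l .
$$
This is a derivation with values in $\ker\rho$.
From $D_ja=\sum_l(\partial_la)D_jx_l$ and the symmetry of second derivatives we obtain
\begin{equation}\label{lie}
\mathcal L_j\,\varepsilon(a)=\sum_l(D_jx_l)\,\varepsilon(\partial_la).
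\end{equation}
For a field $K_i\subset R$ of the tower, let $\N_i$ be the $\M$-span of $\varepsilon(K_i)$.
The field $K_i$ is closed under the $\partial_l$, so $\N_i$ is invariant.
The space $\Omega(K_i)$ is spanned by $\N_i$ and the $\delta x_l$.
The space $\N_0$ is zero if $n_0=0$, and otherwise it is spanned by the forms $\delta e^{\mu_ix_0}/e^{\mu_ix_0}-\mu_i\,\delta x_0$.
Thus $\N_0$ is the span of the diagonal forms in $\ker\rho$, and it meets the span of the $\delta x_l$ only in zero.

\begin{lemma}\label{lem:tower}
If $K_i\subset R$, then $\N_i\cap\Omega(E)=\N_0$ and $\Omega(K_i)\cap\Omega(E)=\Omega(K_0)$.
\end{lemma}

\begin{proof}
The second equality follows from the first, since $\delta x_l\in\Omega(E)$.
We use induction on $i$ and write $\theta=\theta_i$.
If $\theta$ is algebraic over $K_{i-1}$, then $\N_i=\N_{i-1}$.
Otherwise $\N_i=\N_{i-1}+\M\varepsilon_*$, where $\varepsilon_*=\varepsilon(\theta)$ in case (2) of Definition \ref{def:liouv}, and $\varepsilon_*=\varepsilon(\theta)/\theta$ in case (3).
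By \eqref{lie}, $\mathcal L_j\varepsilon_*$ is a combination of the $\varepsilon(\partial_l\theta)$, respectively of the $\varepsilon(\partial_l\theta/\theta)$.
So it lies in $\N_{i-1}$.

The invariant space $\N_i\cap\Omega(E)$ is spanned by constant forms.
Let $\sigma$ be one of them, and suppose that $\sigma\notin\N_0$.
By induction $\sigma\notin\N_{i-1}$, so $\sigma\equiv c\,\varepsilon_*$ modulo $\N_{i-1}$, with $c\neq0$ and $\varepsilon_*\notin\N_{i-1}$.
Applying the $\mathcal L_j$, we find that $c\in\C$.
Write
$$
\sigma=\sum_\nu c_\nu\frac{\delta Y_\nu}{Y_\nu}+\delta b,\qquad c=\sum_\nu e_\nu c_\nu,\qquad e_\nu\in\Z,\quad e_1\neq0,
$$
where the $c_\nu$ are independent over $\Q$, the $Y_\nu$ are Laurent monomials in the $q_{ji}$, and $b$ is a linear form in the $t_j$.
Since $\rho(\sigma)=0$, we reach a contradiction if we show that $\sigma$ is diagonal.
By induction and \eqref{diag}, every constant form in $\Omega(K_{i-1})$ is diagonal.
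Note also that $\rho$ maps a diagonal form to a constant multiple of $\sum w_j\,dt_j$, and that the only diagonal form is zero if $n_0=0$.

In case (2) we have $\sum c_\nu\,\delta Y_\nu/Y_\nu+\delta(b-c\theta)\in\Omega(K_{i-1})$.
By Lemma \ref{lem:ax}, all the forms $\delta Y_\nu/Y_\nu$ lie in $\Omega(K_{i-1})$, and so are diagonal.
Now $\rho(\sigma)=0$ shows that $\delta b$ is diagonal too.

In case (3) we apply Lemma \ref{lem:ax} with $a_\nu=Y_\nu\theta^{-e_\nu}$.
It shows that the constant forms $\delta b$ and $e_1\,\delta Y_\nu/Y_\nu-e_\nu\,\delta Y_1/Y_1$ lie in $\Omega(K_{i-1})$, and so are diagonal.
Hence $\sigma-(c/e_1)\,\delta Y_1/Y_1$ is diagonal.
Write $Y_1=\prod_je^{\la k_j,\mu\ra t_j}$ with $k_j\in\Z^r$.
Applying $\rho$, we see that $\la k_j,\mu\ra/w_j$ does not depend on $j$, and is zero if $n_0=0$.
The $\mu_i$ are independent over $\Q$, so the same holds for the vectors $k_j/w_j$.
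Thus $\delta Y_1/Y_1$ is diagonal, and so is $\sigma$.
\end{proof}

\begin{proof}[End of the proof of Theorem \ref{th:closed}]
Let $m=n$ and $T\in K_s$.
Then $\delta t_n\in\Omega(K_s)\cap\Omega(E)$.
By Lemma \ref{lem:tower} and \eqref{diag} this form is diagonal, which is false for $n\geq2$.

Let $m=n-1$, and suppose that a nonzero element of $K_s$ vanishes on $\Sigma$.
Its inverse is not in $R$.
Let $K_i$ be the last field of the tower contained in $R$, and put $\theta=\theta_{i+1}$.
The ring $R$ is a discrete valuation ring, hence integrally closed, so $\theta$ is not algebraic over $K_i$.
Choose $l$ so that $\partial_l$ is transversal to $\Sigma$.
If $\theta$ had a pole along $\Sigma$, then so would both $\partial_l\theta$ and $\partial_l\theta/\theta$, whereas one of them lies in $K_i$.
Hence $K_i[\theta]\subset R$.
This ring is closed under all partial derivatives.
Its field of fractions is not contained in $R$, so it has a nonzero element vanishing on $\Sigma$.
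Applying $\partial_l$ repeatedly, we obtain $G\in K_i[\theta]$ that vanishes on $\Sigma$ to order exactly one.

The form $\varepsilon(G)=-\sum_l(\partial_lG)\,\delta x_l$ is a nonzero combination of the $\delta x_l$.
So it lies in $\Omega(K_0)$ but not in $\N_0$, and by Lemma \ref{lem:tower} it does not lie in $\N_i$.
The span $\N'$ of $\varepsilon(K_i[\theta])$ is invariant by \eqref{lie}, and it equals $\N_i+\M\varepsilon(\theta)$.
Therefore $\N'=\N_i+\M\varepsilon(G)$, and
$$
\N'\cap\Omega(E)=\N_0+\M\varepsilon(G)\subset\Omega(K_0)\cap\ker\rho .
$$
The left-hand side is invariant, so it is spanned by constant forms.
By \eqref{diag} they all lie in $\N_0$.
This contradicts $\varepsilon(G)\notin\N_0$.
\end{proof}

\section{Integrals of motion}

We now turn to the canonical system \eqref{max} for the oscillators \eqref{osc}, with $N\geq2$.

\subsection{Angle variables and the grazing zone}

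In the domain where all $I_i>0$, introduce coordinates $z\in\R_+^N$, $\varphi\in\mathcal T=(\R/2\pi\Z)^N$ and $J,\zeta\in\R^N$ by
$$
\eta_i=z_i\cos\varphi_i,\quad \xi_i=\omega_iz_i\sin\varphi_i,\quad
J_i=\frac{y_i\xi_i}{\omega_i}-\omega_ix_i\eta_i,\quad \zeta_i=\frac{x_i\xi_i+y_i\eta_i}{z_i}.
$$
Then
$$
I_i=z_i^2/2,\qquad h=\la\omega,J\ra+|f|-1,\qquad f(z,\varphi)=\sum_iz_i\cos\varphi_i .
$$
We write $\nabla$ for the gradient in $\varphi$, put $\partial_c=\la c,\nabla\ra$, and often omit the argument $z$.
In time $t$ the system keeps $z$ fixed and performs the map
\begin{equation}\label{flow}
(\varphi,J)\mapsto\bigl(\varphi+\omega t,\ J-\nabla H_t(\varphi)\bigr),\qquad H_t(\varphi)=\int_0^t|f(\varphi+\omega s)|\,ds.
\end{equation}
Here $H_t$ is the support function of the set of states that can be steered to zero in time $t$.
The zeros of $s\mapsto f(\varphi+\omega s)$ are isolated, so $\nabla H_t=\int_0^t\sign f\,\nabla f\,ds$ is continuous in $(t,z,\varphi)$.
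The mean value $\mathfrak H(z)$ of $|f|$ over $\mathcal T$ is the function from which the generalized dry friction is constructed in \cite{OF}.

The Hamiltonian flow of $I_i$ shifts $\zeta_i$ and preserves the other coordinates.
So a function is in involution with the energies exactly when it does not depend on $\zeta$.
In this form the condition makes sense for continuous functions.

\begin{definition}
Let $U\subset\R^N_+$ be open.
An \emph{integral over $U$} is a continuous function $F(z,\varphi,J)$ on $U\times\mathcal T\times\R^N$ that is invariant under \eqref{flow}.
It is \emph{trivial} if it is a function of $h,I_1,\dots,I_N$.
\end{definition}

Some requirement of this kind is necessary.
Indeed, $\frac{d}{dt}\la x,p\ra=|\la B,p\ra|$, so every trajectory with $p\neq0$ crosses the surface $\la x,p\ra=0$ exactly once, and the coordinates of the crossing point are tautologically conserved.
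Note also that a resonance $\la k,\omega\ra=0$ gives the nontrivial integral $\cos\la k,\varphi\ra$.
If all the frequencies are commensurable, there are $N-1$ independent integrals of this form, and the system is completely integrable.

\begin{definition}
A point $(z,\varphi)$ is \emph{grazing} if $f=\partial_\omega f=0$ there.
The \emph{grazing zone} $\mathcal G$ is the interior of the set of $z\in\R^N_+$ for which a grazing point exists.
\end{definition}

Put $a_i=z_i\cos\varphi_i$ and $b_i=z_i\sin\varphi_i$, so that $\nabla f=-b$.
In these variables the grazing points satisfy the linear equations $\sum a_i=0$, $\la\omega,b\ra=0$.
For $N=2$ and $\omega_1<\omega_2$ they give $\mathcal G=\{1<z_1/z_2<\omega_2/\omega_1\}$.
We call a grazing point \emph{regular} if
$$
a_i\neq0\ \text{ for all } i,\qquad\sum_i\omega_i^2a_i\neq0,\qquad \mathcal K:=\sum_ib_i^2/a_i\neq0 .
$$
None of these rational functions vanishes identically on the linear space in question.
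For $\mathcal K$ this follows from $\mathcal K=(b_1^2-b_2^2)/a_1$ if $N=2$, and from the pole at $a_1=0$ if $N\geq3$.
Hence the regular points are dense among the grazing ones.
At a regular point the gradients of $f$ and $\partial_\omega f$ are independent, since the first is nonzero and orthogonal to $\omega$, while the second is not orthogonal to $\omega$.
So $\mathcal G$ is a nonempty open cone, and the values of $z$ at regular points are dense in it.

Suppose that $\omega$ is nonresonant.
For an integral $F$, consider the closed group
$$
W_z=\{v\in\R^N:\ F(z,\varphi,J+v)=F(z,\varphi,J)\ \text{ for all }\varphi,J\}.
$$
The maps \eqref{flow} commute with shifts of $J$, and every winding is dense in $\mathcal T$.
So it is enough to check the defining identity for one $\varphi$ and all $J$.
If $W_z\supset\omega^\perp$, then for this $z$ the integral is a continuous function of $(\varphi,h)$, and by density of the windings it depends on $h$ alone.
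The set of such $z$ is closed in $U$.
Therefore
\begin{equation}\label{crit}
\text{$F$ is trivial if $W_z\supset\omega^\perp$ for a dense set of $z\in U$.}
\end{equation}

\subsection{Absence of Lipschitz integrals}

\begin{theorem}\label{th:lip}
Let $N\geq2$, let $\omega$ be nonresonant, and let $U\subset\mathcal G$ be open.
Then every integral over $U$ that is locally H\"older with exponent greater than $1/2$ is trivial.
In particular, every locally Lipschitz integral over $U$ is trivial.
\end{theorem}

\begin{proof}
Convolution in $J$ with a smooth compactly supported kernel preserves both the invariance and the H\"older condition.
So we may assume that the integral $F$ is smooth in $J$.

Let $(z,\varphi_*)$ be a regular grazing point with $z\in U$.
Put $c=\frac12\partial_\omega^2f(\varphi_*)\neq0$, and choose a vector $e$ with $\partial_ef(\varphi_*)=-c$.
Then
$$
f(\varphi_*+\epsilon e+\omega s)=c(s^2-\epsilon)+O\left(|s|^3+\epsilon|s|+\epsilon^2\right).
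$$
Fix a small $t>0$.
As $\epsilon\downarrow0$, the set of $s\in[-t,t]$ where the sign of this function is opposite to that of $c$ is an interval around zero of length $2\sqrt\epsilon\,(1+o(1))$.
Hence
$$
v(\epsilon):=\int_{-t}^t\nabla|f|(\varphi_*+\epsilon e+\omega s)\,ds=v(0)+4(\sign c)\sqrt\epsilon\,b+o(\sqrt\epsilon),
$$
where $b=-\nabla f(\varphi_*)$.
By invariance,
$$
F(\varphi_*+\epsilon e-\omega t,\,J)=F(\varphi_*+\epsilon e+\omega t,\,J-v(\epsilon)).
$$
Subtract the same identity with $\epsilon=0$ and divide by $\sqrt\epsilon$.
By the H\"older condition, the shift $\epsilon e$ contributes nothing in the limit.
So the derivative of $F(\varphi_*+\omega t,\cdot)$ in the direction $b$ vanishes identically, and $\R b\subset W_z$.

This applies to all the nearby grazing points with the same $z$.
Their vectors $b$ fill a piece of the hypersurface $\sum_i\pm(z_i^2-b_i^2)^{1/2}=0$ in $\omega^\perp$, where the signs are those of the $a_i$.
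Its tangent space $\{v\in\omega^\perp:\sum b_iv_i/a_i=0\}$ does not contain $b$, because $\mathcal K\neq0$.
So these vectors span $\omega^\perp$, and \eqref{crit} applies.
\end{proof}

\subsection{Absence of continuous integrals}

Following Khintchine, we call $\omega$ \emph{nonsingular} if there is $\epsilon>0$ such that, for arbitrarily large $R$,
\begin{equation}\label{nonsing}
|\la k,\omega\ra|>\epsilon R^{1-N}\quad\text{for all }k\in\Z^N,\ 0<|k|\leq R.
\end{equation}
Such a vector is nonresonant.
In a fixed ball, the set of $\omega$ that violate \eqref{nonsing} for a given $R$ has measure $O(\epsilon)$, uniformly in $R$.
So almost every $\omega$ is nonsingular.

\begin{theorem}\label{th:cont}
Let $N\geq3$, let $\omega$ be nonsingular, and let $U\subset\mathcal G$ be open.
Then every continuous integral over $U$ is trivial.
\end{theorem}

\begin{proof}
Suppose that $F$ is a nontrivial integral.
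By \eqref{crit} we may shrink $U$ so that $W_z\not\supset\omega^\perp$ for all $z\in U$.

\emph{Step 1: a bounded derivative of $H_t$.}
Fix $z\in U$.
Let $W^0$ be the largest linear subspace in $W_z$, and let $\Pi$ be the orthogonal projection onto its orthogonal complement.
The group $\Pi W_z\subset W_z$ is discrete.
Choose $\epsilon>0$ so that it has no element of length $\epsilon$.

We claim that $|\Pi\nabla H_t(\varphi)|\neq\epsilon$ for all $\varphi$ whenever $\omega t$ lies in a sufficiently small neighborhood $O$ of zero in $\mathcal T$.
Otherwise there are sequences with $\omega t_j\to0$, $\varphi_j\to\varphi$ and $\Pi\nabla H_{t_j}(\varphi_j)\to v$, where $|v|=\epsilon$.
Passing to the limit in
$$
F(\varphi_j,J)=F\bigl(\varphi_j+\omega t_j,\ J-\Pi\nabla H_{t_j}(\varphi_j)\bigr),
$$
we obtain $v\in W_z$, contrary to the choice of $\epsilon$.

The gradient $\nabla H_t$ vanishes at a maximum point of $H_t$, and $\mathcal T$ is connected.
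Hence $|\Pi\nabla H_t|<\epsilon$ everywhere if $\omega t\in O$.
Such instants occur with bounded gaps, and $\nabla H_t$ is uniformly Lipschitz in $t$.
So $\Pi\nabla H_t$ is bounded for all $t$ and $\varphi$.
The function $\partial_\omega H_t=|f(\varphi+\omega t)|-|f(\varphi)|$ is bounded as well.
Since $W^0\not\supset\omega^\perp$, the image of $\Pi$ contains a vector not parallel to $\omega$.
Subtracting a multiple of $\omega$, we obtain a unit vector $c=c(z)\in\omega^\perp$ with $\sup_{t,\varphi}|\partial_cH_t|<\infty$.

\emph{Step 2: a convergent series.}
Take a regular grazing point over $U$, with coordinates $z_*$ and $b_*$.
Consider the equations
\begin{equation}\label{stat}
\sum_ia_i=0,\qquad b=\mu e
\end{equation}
for the unknowns $\varphi\in\mathcal T$, $\mu\in\R$.
They are solvable for all $z$ near $z_*$ and all unit vectors $e$ near $b_*/|b_*|$.
Indeed, the derivative of $\sum\pm(z_i^2-\mu^2e_i^2)^{1/2}$ in $\mu$ is $-\mathcal K/\mu\neq0$.
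Shrink $U$ accordingly, and choose a basis $e^1,\dots,e^{N-1}$ of $\omega^\perp$ among these vectors $e$.

For $1\leq j<N$ and a positive integer $M$, consider the set of $z\in U$ that admit a unit vector $c$ with
$$
|\la c,e^j\ra|\geq1/M,\qquad\sup_{t,\varphi}|\partial_cH_t|\leq M .
$$
These sets are closed in $U$, and by Step 1 they cover it.
By the Baire theorem, one of them contains an open ball $U'$.
Denote the corresponding vector $e^j$ by $e$.

Let $g_k(z)$ be the Fourier coefficients of $|f|$.
For $k\neq0$, those of $\partial_cH_t$ are $\la c,k\ra\,g_k\,(e^{it\la k,\omega\ra}-1)/\la k,\omega\ra$.
Averaging the Parseval identity over $t$, we get
$$
2\sum_{k\neq0}\frac{\la c,k\ra^2}{\la k,\omega\ra^2}\,|g_k(z)|^2\leq M^2,\qquad z\in U'.
$$
In a sufficiently narrow open cone $\mathcal C$ around $e$ we have $|\la c,k\ra|\geq|k|/(2M)$.
Therefore
\begin{equation}\label{series}
\sum_{k\in\mathcal C\cap\Z^N}\frac{|k|^2}{\la k,\omega\ra^2}\int_{U'}|g_k(z)|^2\,dz<\infty .
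\end{equation}

\emph{Step 3: the Fourier coefficients.}
We show that, after $\mathcal C$ is narrowed, there is $c_0>0$ such that
\begin{equation}\label{lower}
\int_{U'}|g_k(z)|^2\,dz\geq c_0|k|^{-N-3}\quad\text{for all large }k\in\mathcal C\cap2\Z^N .
\end{equation}
If no sum $\sum\pm z_i$ vanishes, then $Y_z=\{f=0\}$ is a smooth hypersurface in $\mathcal T$.
Since $\Delta f=-f$, we have $(\Delta+1)|f|=2|\nabla f|\,dS$ in the sense of distributions, where $dS$ is the surface measure on $Y_z$.
Thus
\begin{equation}\label{surface}
(1-|k|^2)\,g_k(z)=\frac{2}{(2\pi)^N}\int_{Y_z}e^{-i\la k,\varphi\ra}|\nabla f|\,dS .
\end{equation}

The critical points of $\la e,\varphi\ra$ on $Y_z$ are the solutions of \eqref{stat}.
In the variables $(a,b,\mu)$, these are $N+1$ independent linear equations.
By the Sard theorem, for almost every $z$ their Jacobian in $(\varphi,\mu)$ is invertible at all the solutions.
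Up to nonzero factors this Jacobian is the bordered Hessian of $f$, so all the critical points are then nondegenerate.
Fix such a point $z_0\in U'$.
For $(z,\hat k)$ near $(z_0,e)$, where $\hat k=k/|k|$, the function $\la\hat k,\varphi\ra$ has a finite nonempty set of critical points $\varphi^\nu(z,\hat k)$ on $Y_z$, and they depend smoothly on the parameters.
The method of stationary phase \cite[Ch.~VIII]{stein}, applied to \eqref{surface}, gives uniformly
$$
g_k(z)=|k|^{-(N+3)/2}\Bigl(\sum_\nu A_\nu(z,\hat k)\,e^{-i\la k,\varphi^\nu\ra}+O(|k|^{-1})\Bigr),
$$
where the amplitudes $A_\nu$ are smooth and do not vanish.

The shift by $(\pi,\dots,\pi)$ changes the sign of $f$ and groups the critical points in pairs.
For $k\in2\Z^N$ the two points of a pair make equal contributions.
Differentiating the identity $f(z,\varphi^\nu)=0$, we find that
$$
\frac{\partial}{\partial z_i}\la\hat k,\varphi^\nu\ra=\frac{a_i}{z_i\mu},\qquad\text{where } b=\mu\hat k .
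$$
If these gradients coincide for two critical points, then their vectors $(a,b)$ are proportional.
Having the same $z$, the vectors are equal or opposite, so the two points belong to one pair.
Now integrate $|k|^{N+3}|g_k(z)|^2$ against a smooth nonnegative bump supported near $z_0$.
The products of terms from different pairs tend to zero, by integration by parts.
The remaining terms are bounded below, which proves \eqref{lower}.

\emph{Step 4: small denominators.}
Let $L_R$ be the linear map of determinant one that multiplies $\omega^\perp$ by $R^{-1}$ and $\omega$ by $R^{N-1}$.
For the values of $R$ in \eqref{nonsing}, the nonzero vectors of $L_R\Z^N$ are bounded away from zero.
By Minkowski's theorem on successive minima \cite{cassels}, every point of $\R^N$ is then within a distance $C$ of $L_R(2\Z^N)$, where $C$ does not depend on $R$.
Apply this to the point $C'e$, where $C'$ is a large constant.
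We obtain $k\in2\Z^N$ with
$$
|k-C'Re|\leq CR,\qquad|\la k,\omega\ra|\leq C|\omega|R^{1-N}.
$$
If $C'$ is large enough, then $k\in\mathcal C$ and $|k|$ is of order $R$.
By \eqref{lower}, the corresponding term of \eqref{series} is at least a positive constant times
$$
R^{2}\cdot R^{2N-2}\cdot R^{-N-3}=R^{N-3}.
$$
Since $N\geq3$ and $R$ is arbitrarily large, the series \eqref{series} diverges, a contradiction.
\end{proof}

\subsection{Integrable cases}

The last theorem shows that the restrictions $U\subset\mathcal G$ and $N\geq3$ reflect the actual behavior of the system.
Suppose that, for some $c,\beta>0$,
\begin{equation}\label{dioph}
|\la k,\omega\ra|\geq c|k|^{-\beta}\qquad\text{for all nonzero }k\in\Z^N .
\end{equation}
For any $\beta>N-1$, this holds for almost all $\omega$.

\begin{theorem}\label{th:pos}
Assume \eqref{dioph}, and let either
\begin{enumerate}
\item[(a)] $U$ be the open set of all $z$ that have no grazing point, or
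\item[(b)] $N=2$, $\beta<4/3$, and $U=\R^2_+$.
\end{enumerate}
Then there is a function $S$ on $U\times\mathcal T$, continuous together with $\nabla S$, such that the $N$ components of $J+\nabla S$ are integrals over $U$, and
$$
h=\la\omega,J+\nabla S\ra+\mathfrak H(z)-1 .
$$
In case {\rm(a)} these integrals are locally Lipschitz.
\end{theorem}

\begin{proof}
It suffices to solve the equation $\partial_\omega S=|f|-\mathfrak H$.
Indeed, then $H_t(\varphi)=t\mathfrak H+S(\varphi+\omega t)-S(\varphi)$, and \eqref{flow} preserves $J+\nabla S$.
For a bounded function $\chi$ on $[0,1]$ with integral one, put
$$
S_0=\int_0^1\chi(t)H_t\,dt,\qquad g(\varphi)=\int_0^1\chi(t)\,|f(\varphi+\omega t)|\,dt .
$$
Then $\partial_\omega S_0=g-|f|$.
We can therefore take
\begin{equation}\label{S}
S=-S_0+\sum_{k\neq0}\frac{\hat g(k)}{i\la k,\omega\ra}\,e^{i\la k,\varphi\ra},
\end{equation}
provided that the series and its gradient converge locally uniformly.
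We let $z$ range over a compact box in $U$.
For $0\leq t\leq1$, moving the point $(z,\varphi)$ by a distance $\epsilon$ changes $\nabla H_t$ by at most
\begin{equation}\label{modulus}
C\epsilon+C\,\mathrm{mes}\,\{s\in[0,1]:\ |f(\varphi+\omega s)|\leq C\epsilon\}.
\end{equation}

In case (a), take $\chi\in C_0^\infty(0,1)$.
All the zeros of $f$ along the windings are simple, so $g$ is smooth.
By \eqref{dioph} the series in \eqref{S} defines a smooth function.
The quantity \eqref{modulus} is $O(\epsilon)$, so $\nabla S_0$ is Lipschitz.

In case (b), take $\chi=1$, so that $g=H_1$.
Along a winding, $f$ is a nonzero solution of a linear equation of order four.
Hence $\sum_{j\leq3}|\partial_\omega^jf|$ is bounded away from zero, and \eqref{modulus} is $O(\epsilon^{1/3})$.
Further, $\nabla g$ is a signed sum of the values of an analytic primitive of $\nabla f(\varphi+\omega s)$, taken at $s=0,1$ and at a bounded number of zeros of $f$.
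So it is a subanalytic function of $(z,\varphi)$.

Let $G$ be a component of $\nabla g$, regarded as a function of one angle $\vartheta$.
By cell decomposition \cite{DM}, the circle splits into arcs inside which $G$ is $C^2$ and $G'$, $G''$ do not change sign, and the number of arcs is bounded uniformly in the other variables.
We estimate the integral of $G'e^{-ij\vartheta}$ over one arc, for an integer $j\neq0$.
Cut off a piece of length $1/|j|$ at the end where $|G'|$ is larger, or the whole arc if it is shorter.
By the H\"older bound, this piece contributes $O(|j|^{-1/3})$.
On the rest, $G'$ is monotone and $|G'|=O(|j|^{2/3})$, so integration by parts gives $O(|j|^{-1/3})$ again.
Hence $\hat G(j)=O(|j|^{-4/3})$.
Choosing the angle for which $|k_i|$ is larger, we conclude that $|k||\hat g(k)|=O(|k|^{-4/3})$.

By \eqref{dioph}, the $O(R^2)$ numbers $\la k,\omega\ra$ with $|k|\leq R$ are separated by gaps of at least $c(2R)^{-\beta}$.
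Therefore
$$
\sum_{R/2<|k|\leq R}\frac{|k||\hat g(k)|}{|\la k,\omega\ra|}=O\left(R^{\beta-4/3}\log R\right).
$$
Summation over $R=2,4,8,\dots$ gives the required convergence.
\end{proof}

By Roth's theorem, case (b) includes every irrational algebraic ratio $\omega_2/\omega_1$.
For two such oscillators and each $z$, the space of $(\varphi,J)$ is foliated by the invariant tori $J=\mathrm{const}-\nabla S$.
By Theorem \ref{th:lip}, the fourth integral is not locally H\"older with exponent greater than $1/2$ over any open part of the grazing zone.

\section*{Conclusion}

For linear systems with a scalar control, the substitutions that make the switching equations algebraic account for all the Liouvillian formulas for the synthesis near the origin.
In particular, no such formula exists for a system of oscillators with two incommensurable frequencies.
For nonresonant oscillators, the nonintegrability conjecture of \cite{OF} holds in the class of Lipschitz integrals in involution with the energies.
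In the continuous class, and for almost all frequencies, it holds for three or more oscillators and fails for two.

Two questions are left open.
Theorem \ref{th:closed} does not cover formulas that involve solutions of general linear differential equations, such as hypergeometric functions.
Theorem \ref{th:cont} does not cover the null set of frequency vectors that are nonresonant but singular.

\begin{thebibliography}{99}

\bibitem{pont}
L.S. Pontryagin, V.G. Boltyanskii, R.V. Gamkrelidze, and E.F. Mishchenko,
\emph{The Mathematical Theory of Optimal Processes}, Interscience, New York, 1962.

\bibitem{OF}
A. Ovseevich and A. Fedorov,
Damping of a system of linear oscillators using the generalized dry friction, arXiv:1508.07775.

\bibitem{FO}
A. Fedorov and A. Ovseevich,
Asymptotic control theory for a system of linear oscillators, arXiv:1308.6090.

\bibitem{AF}
M. Athans and P.L. Falb, \emph{Optimal Control}, McGraw-Hill, New York, 1966.

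\bibitem{WGT}
U. Walther, T.T. Georgiou, and A. Tannenbaum,
On the computation of switching surfaces in optimal control: a Gr\"obner basis approach,
IEEE Trans. Automat. Control \textbf{46} (2001), 534--540.

\bibitem{PC}
D.U. Patil and D. Chakraborty,
Computation of time optimal feedback control using Groebner basis,
IEEE Trans. Automat. Control \textbf{59} (2014), 2271--2276.

\bibitem{keppler}
M. Keppler,
Time-optimal control of one-mode flexible structures: analytical solution and the cost of flexibility, arXiv:2608.11360.

\bibitem{OCCF}
M. Orieux, J.-B. Caillau, T. Combot, and J. F\'ejoz,
Non-integrability of the minimum-time Kepler problem, arXiv:1801.04198.

\bibitem{R69}
M. Rosenlicht,
On the explicit solvability of certain transcendental equations,
Publ. Math. IH\'ES \textbf{36} (1969), 15--22.

\bibitem{Ax}
J. Ax, On Schanuel's conjectures, Ann. of Math. \textbf{93} (1971), 252--268.

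\bibitem{R76}
M. Rosenlicht,
On Liouville's theory of elementary functions, Pacific J. Math. \textbf{65} (1976), 485--492.

\bibitem{GH}
W.H. Gottschalk and G.A. Hedlund, \emph{Topological Dynamics}, Amer. Math. Soc., Providence, 1955.

\bibitem{atkinson}
G. Atkinson,
A class of transitive cylinder transformations, J. London Math. Soc. (2) \textbf{17} (1978), 263--270.

\bibitem{DF}
D. Dolgopyat and B. Fayad,
Deviations of ergodic sums for toral translations I. Convex bodies, arXiv:1206.4853.

\bibitem{stein}
E.M. Stein, \emph{Harmonic Analysis}, Princeton University Press, Princeton, 1993.

\bibitem{cassels}
J.W.S. Cassels, \emph{An Introduction to the Geometry of Numbers}, Springer, Berlin, 1959.

\bibitem{DM}
L. van den Dries and C. Miller,
Geometric categories and o-minimal structures, Duke Math. J. \textbf{84} (1996), 497--540.

\end{thebibliography}

\end{document}
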